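# A Percolation Threshold for the Geiringer-like Theorem for POMDPs with Recombination over Metric Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitavskiy and He extended the Geiringer-like theorem for Monte-Carlo tree search to arbitrary set covers, motivated by covers by metric balls. Their theorem computes the outcome of recombination but does not compare it with the true action values. We make this comparison for $n$ rollouts of a smooth Markov environment of dimension $d$ and balls of radius $r$, with $nr^d\to\lambda$. The answer changes at the threshold of continuum percolation. Below it we find the exact asymptotic bias and mean squared error: recombination beats plain Monte Carlo for $d\le3$ and generically loses to it for $d\ge5$. Above it the estimates converge to the values of a different environment and can rank the actions wrongly. For $d\ge2$ no sequence of radii is efficient, whereas for $d\le3$ a partition into cubes is.

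## 1 Introduction

Monte-Carlo tree search evaluates an action by averaging the payoffs of simulated rollouts. The Geiringer-like theorem of Mitavskiy, Rowe and Cannings [2] describes the much larger sample obtained by repeatedly recombining these rollouts at equivalent states. Mitavskiy and He [1] replace equivalence by an arbitrary set cover, such as a cover by balls, and show that the limit is governed by the transitive closure of the cover. Both theorems treat the population of rollouts as given. We ask what happens when it is drawn from an environment: *for which radii does recombination over balls give correct action values, and how much does it gain?*

For a finite state space, with only identical states treated as similar, the gain is well understood. Grünewälder and Obermayer [3] interpret the reassembly of trajectories as Rao–Blackwellization. Cheikhi and Russo [4] compute the asymptotic variances of the Monte Carlo and batch temporal-difference (TD) estimates. Mou and Qian [5] bound the error of TD when many states are rarely visited, in terms of a fixed set of well-visited states. In our setting no state is visited twice, the classes are random and mostly of bounded size, and reassembly changes the likelihood of the sample. Kernel methods [6] handle continuous states but take no transitive closure.

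Two other subjects are close. Nearest-neighbour matching is a one-step analogue of our problem. It is inefficient with boundedly many matches [7], and dimension four is its borderline for negligible bias [8]. The link between single-linkage clusters and percolation is due to Hartigan [9] and Penrose [10]. To our knowledge, the effect of percolation on value estimates has not been studied. Our proofs borrow the antisymmetry argument for exchangeable pairs [14] and the method of local limits [13].

## 2 Mathematical Framework and Notation

### 2.1 The Environment and Its Rollouts

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$. Let $\mathcal A$ be a finite set of at least two actions, $\Sigma$ a finite set of outcomes, and $\phi:\Sigma\to[0,1]$ a nonconstant payoff.

**Definition 2.1.** A *rollout* $(\beta,x_1,\dots,x_H,f)$ of the action $\beta$, with height $H\ge1$, has density
$$q(\beta,x_1)\,q(x_1,x_2)\cdots q(x_H,f).$$
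Here $q(\beta,\cdot)$ is a probability density on $\mathbb T$, and $q(x,\cdot)$ is one on $\mathbb T\sqcup\Sigma$. All these functions are positive and $C^1$ in the torus variables. The *population* consists of $n$ independent rollouts, $n_\beta$ of them for action $\beta$, where $n_\beta/n\to p_\beta>0$.

A rollout stops at each state with probability at least some $\delta>0$. It may return to any region, so the population is non-homologous. Put
$$Qh(x)=\int_{\mathbb T}q(x,y)h(y)\,dy,\qquad \bar\phi(x)=\sum_f q(x,f)\phi(f).$$
The value function solves $V=\bar\phi+QV$, and we set $V(f)=\phi(f)$. The true value of $\beta$ is $R_\beta=\int q(\beta,x)V(x)\,dx$. We fix an action $\alpha$ and write $p=p_\alpha$, $R=R_\alpha$ and $\bar R=\sum_\beta p_\beta R_\beta$.

Let $\rho_\beta$ be the density of the expected number of visits made by a rollout of $\beta$, and put
$$\rho=\sum_\beta p_\beta\rho_\beta,\qquad w=p\rho_\alpha/\rho .$$
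Thus $w(x)\in(0,1)$ is the probability that a visit to $x$ belongs to a rollout of $\alpha$. Extend these functions to actions by $\rho(\beta)=p_\beta$ and $w(\beta)=1\{\beta=\alpha\}$. The reversed kernel $q^*(x,y)=\rho(y)q(y,x)/\rho(x)$ is a probability density in $y\in\mathbb T\sqcup\mathcal A$.

The mean of $V$ under $q(x,\cdot)$ is $V(x)$, and the mean of $w$ under $q^*(x,\cdot)$ is $w(x)$. Denote the corresponding variances by $\sigma_+^2(x)$ and $\sigma_-^2(x)$. Both are positive.

**Example 2.1.** Write $\mathsf c(x)$ and $\mathsf s(x)$ for the cosine and sine of $2\pi$ times the first coordinate of $x$. Take two equally frequent actions $\alpha,\beta$, two outcomes with payoffs $0$ and $1$, and
$$q(\alpha,\cdot)=1+\tfrac12\mathsf c,\quad q(\beta,\cdot)=1-\tfrac12\mathsf c,\quad q(x,y)=\tfrac12+\tfrac14\mathsf c(x)\mathsf s(y),\quad \bar\phi=\tfrac14+\tfrac{\mathsf c-16\mathsf s}{100}.$$
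Then $\rho\equiv2$, $Q\mathsf c=0$ and $Q\mathsf s=\mathsf c/8$. Hence $R_\alpha-R_\beta=-1/200$.

### 2.2 Ball Covers and Recombination Operators

Let $S$ be the set of states in the population. A state $u$ has a position $x_u$, a predecessor $u^-$ (a state or an action) and a successor $u^+$ (a state or an outcome).

Cover $S$ by the open balls of radius $r=r_n$ centred at its states. The classes of the transitive closure are the components of the graph joining states at distance less than $r$. The cover $\mathcal C_r$ of [1], which also contains the smaller balls, has the same classes. Let $O_u$ be the class of $u$.

For states $u,v$ in different rollouts, the crossover $\chi_{u,v}$ exchanges the final segments that begin at $u$ and $v$. The swap $\nu_{u,v}$ exchanges only $u$ and $v$. The theorem of [1] says that, in the limit of long recombination and large inflation, the classes and outcome of a rollout follow the *class walk*. From a class $O$, this walk picks $v\in O$ uniformly and moves to the class or outcome of $v^+$. It terminates almost surely, since every rollout does. Its expected payoff is the object we study.

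**Definition 2.2.** Let $\hat V$ equal $\phi$ on outcomes and solve
$$\hat V(u)=\frac1{|O_u|}\sum_{v\in O_u}\hat V(v^+),\qquad u\in S. \tag{1}$$
The *Geiringer estimate* of $R$ is $\hat R=F/n_\alpha$, where $F=\sum_{u:\,u^-=\alpha}\hat V(u)$. The *Monte Carlo estimate* is $F_0/n_\alpha$, where $F_0$ is the total payoff of the rollouts of $\alpha$.

### 2.3 Continuum Percolation

Add the origin to a Poisson process of intensity $\mu$ in $\mathbb R^d$, and join points at distance less than $1$. Let $\mathcal K$ be the component of the origin, and define
$$\theta(\mu)=\mathbb P(|\mathcal K|=\infty),\qquad \kappa(\mu)=\mathbb E\frac1{|\mathcal K|},\qquad g(\mu)=\frac1{2d}\,\mathbb E\Big[\frac1{|\mathcal K|}\sum_{z\in\mathcal K}|z|^2\Big].$$
The last quantity is used only below the critical intensity $\mu_c=\inf\{\mu:\theta(\mu)>0\}$. This is infinite for $d=1$, and finite and positive for $d\ge2$. The function $\kappa$ is positive and strictly decreasing, by superposition of Poisson processes. We use three standard facts ([11, Chapters 9–10], [12]).

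- **(P1)** For $\mu<\mu_c$, the size $|\mathcal K|$ has an exponential tail.
- **(P2)** For $d\ge2$, $\theta$ is continuous on $(\mu_c,\infty)$ and tends to $1$.
- **(P3)** For $\mu>\mu_c$, the size of the largest component of the process restricted to a cube, divided by the volume of the cube, tends to $\mu\theta(\mu)$ in probability as the cube grows.

Write $\theta_\lambda(x)=\theta(\lambda\rho(x))$, and define $\kappa_\lambda$ and $g_\lambda$ likewise. The threshold for our problem is
$$\lambda_*=\mu_c/\max\rho .$$

**Definition 2.3.** A number $\lambda>0$ is *regular* if $\theta_\lambda=0$ almost everywhere, or if $\nabla\rho\ne0$ on $\{\lambda\rho=\mu_c\}$.

Every $\lambda<\lambda_*$ and every $\lambda>\mu_c/\min\rho$ is regular. If $\rho\in C^d$, almost every $\lambda$ is regular, by Sard's theorem. For regular $\lambda$, the set $\{\lambda\rho>\mu_c\}$ has finitely many components $D_1,\dots,D_J$, possibly none. Their closures are disjoint, and $\theta_\lambda=0$ almost everywhere outside their union.

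## 3 The Accuracy of the Geiringer Limit

### 3.1 The Main Idea

Recombining at two nearby states leaves $\hat R$ unchanged and changes the likelihood of the population only slightly. This can be done in two ways, by exchanging the pasts or the futures. The difference between the Geiringer and Monte Carlo estimates is a sum of terms that change sign under each exchange. The bias is therefore quadratic in the diameter of a class, and the same symmetry turns the gain in variance into a first moment.

Below the threshold the classes are microscopic, and these quantities can be computed on a random tree. Above it, a class walk that enters a giant class forgets its position.

### 3.2 The Statement of the Theorems

For $h:\mathbb T\to[0,1]$, regarded as a multiplication operator, define $\mathcal V(h)$ by
$$p^2\,\mathcal V(h)=p\operatorname{Var}(V(x_1)\mid\alpha)+\int\rho\,w^2\sigma_+^2+\sum_{k\ge0}\int\rho\,\sigma_-^2\;h\,(Qh)^k\sigma_+^2 .$$
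Here $Qh$ denotes the composition of the two operators, so $\mathcal V$ is increasing in $h$. We shall see that $\mathcal V(1)$ is the asymptotic variance of Monte Carlo. The number $\mathcal V(0)$ is the continuous form of the TD variance of [4], which is the efficiency bound for finite state spaces [5].

**Theorem 3.1 (Below the threshold).** *Suppose $nr^d\to\lambda\in(0,\lambda_*)$, and put*
$$b_\lambda=\frac1p\int\rho\,g_\lambda\,\nabla w\cdot\nabla V .$$
*Then $\mathbb E\hat R-R=-b_\lambda r^2+o(r^2)$ and*
$$\mathbb E(\hat R-R)^2=\frac{\mathcal V(\kappa_\lambda)}n+b_\lambda^2r^4+o\Big(\frac1n+r^4\Big).$$

For regular $\lambda$, let $\pi_j$ be the probability measure on $D_j$ with density proportional to $\rho\theta_\lambda$. Put $\mathcal Mh=(1-\theta_\lambda)h+\theta_\lambda\pi_j(h)$ on $D_j$, and $\mathcal Mh=h$ elsewhere. Define
$$V^\lambda=\mathcal M(\bar\phi+QV^\lambda),\qquad R^\lambda=\int q(\alpha,x)V^\lambda(x)\,dx .$$
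These are the values of a modified environment. Before each step from $x\in D_j$, it replaces $x$ by a sample from $\pi_j$ with probability $\theta_\lambda(x)$.

**Theorem 3.2 (The limit on either side).** *If $nr^d\to\lambda$ and $\lambda$ is regular, then $\hat R\to R^\lambda$ in probability. If $d\ge2$ and $nr^d\to\infty$, the estimates of all actions tend to the same number $\bar R$.*

To describe the consequences, fix the transitions into $\mathbb T$ and vary the outcome probabilities. Then $\bar\phi$ ranges over an open subset of $C^1(\mathbb T)$. We call a property *generic* if it holds outside a closed hyperplane.

**Corollary 3.3.** *The estimate $\hat R$ is consistent for $0<\lambda<\lambda_*$. If $\lambda>\lambda_*$ is regular and $w$ is nonconstant on some $D_j$, then generically $R^\lambda\ne R$. If $0<\lambda<\lambda_*$ and $w$ is nonconstant, then generically $b_\lambda\neq0$.*

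**Corollary 3.4.** *Let $0<\lambda<\lambda_*$. Then*
$$n\,\mathbb E(\hat R-R)^2\longrightarrow\begin{cases}\mathcal V(\kappa_\lambda)&d\le3,\\ \mathcal V(\kappa_\lambda)+\lambda b_\lambda^2&d=4,\\ \infty&d\ge5,\ b_\lambda\ne0.\end{cases}$$
*The quantity $\mathcal V(\kappa_\lambda)$ is less than $\mathcal V(1)$ and strictly decreasing in $\lambda$. For $d=1$ it tends to $\mathcal V(0)$ as $\lambda\to\infty$. For $d\ge2$ it stays above $\mathcal V(\kappa(\mu_c))>\mathcal V(0)$.*

**Example 3.1.** Suppose that $\rho$ and the stopping probability are constant, and let $\theta=\theta_\lambda$. Then $\mathcal Mh-(1-\theta)h$ is constant, and $Q$ preserves constant functions. Hence
$$V^\lambda=\sum_{t\ge1}(1-\theta)^tQ^{t-1}\bar\phi+\text{const}.$$
In comparisons between actions, percolation thus acts as an extra discount factor $1-\theta$. In Example 2.1 the estimated difference between $\alpha$ and $\beta$ tends to $(1-\theta)(\theta-\frac12)/100$. Once $\theta>\frac12$, recombination selects the worse action with probability tending to one.

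The last theorem covers all radii, including critical ones. Its benchmark is
$$R^\circ=\frac1{n_\alpha}\Big(\sum_{u:\,u^-=\alpha}V(x_u)+\sum_u w(x_u)\big(V(u^+)-V(u)\big)\Big),$$
where $V$ is evaluated at the position of a state. This is the linear form of the efficient estimate, written with the unknown functions $V$ and $w$. By orthogonality of martingale increments, $\mathbb ER^\circ=R$ and $n\operatorname{Var}R^\circ\to\mathcal V(0)$.

**Theorem 3.5 (Balls versus cubes).**

*(a) If $d\ge2$ and $R\ne\bar R$, then every deterministic sequence of radii satisfies $\liminf n\,\mathbb E(\hat R-R^\circ)^2>0$.*

*(b) If $d\le3$, there is a sequence of partitions of $\mathbb T$ into equal cubes whose Geiringer estimates satisfy $n\,\mathbb E(\hat R-R)^2\to\mathcal V(0)$.*

### 3.3 An Exact Bias–Variance Identity

Let $I_u$ indicate that the rollout through $u$ starts with $\alpha$. Let $G_u$ be its payoff, and put $Y_u=\hat V(u^+)$. For $v\in O_u$ define
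$$\ell^-=q(u^-,x_u)\,q(v^-,x_v),\qquad \ell^+=q(x_u,u^+)\,q(x_v,v^+).$$
Let $\tilde\ell^\pm$ be the same products with $x_u$ and $x_v$ exchanged, and put $\tau^\pm=(\ell^\pm-\tilde\ell^\pm)/(\ell^\pm+\tilde\ell^\pm)$. Since $\log q$ is Lipschitz, $|\tau^\pm|\le C\operatorname{dist}(x_u,x_v)$. Finally, set
$$a_{uv}=\frac{(I_u-I_v)(Y_u-Y_v)}{2|O_u|},\qquad e_{uv}=\frac{(I_u-I_v)(G_u-G_v)}2,$$
$$\mathcal B=\sum a_{uv}\,\tau^-\tau^+,\qquad \Gamma=\sum a_{uv}e_{uv}\,(1-\tau^-\tau^+).$$
The sums run over ordered pairs of states in the same class.

**Lemma 3.6.** *Suppose the classes depend only on the set of positions. With $\bar F=\mathbb EF_0=n_\alpha R$, we have $\mathbb EF-\bar F=-\mathbb E\mathcal B$ and*
$$\mathbb E(F-\bar F)^2=\operatorname{Var}F_0-\mathbb E\Gamma-\mathbb E\big[\mathcal B\,(F_0+F-2\bar F)\big]. \tag{2}$$

*Proof.* Telescoping along each rollout of $\alpha$ and using (1) gives
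$$F_0-F=\sum_uI_u\big(Y_u-\hat V(u)\big)=\sum a_{uv}. \tag{3}$$
Only pairs with $I_u\ne I_v$ contribute, and such states lie in different rollouts.

Consider populations with one such pair marked. Write the two rollouts as $AuB$ and $A'vB'$, and define
$$T^-:(AuB,\,A'vB')\mapsto(AvB',\,A'uB),\qquad T^+:(AuB,\,A'vB')\mapsto(AuB',\,A'vB).$$
In the notation of Section 2.2, $T^-=\chi_{u,v}$ and $T^+=\nu_{u,v}\circ\chi_{u,v}$. These are commuting involutions. They only rearrange coordinates, so they preserve the reference measure, which is Lebesgue measure on positions and counting measure on the discrete data. They also preserve the classes and the equations (1), and hence $\hat V$ and $F$.

The map $T^-$ exchanges $I_u$ with $I_v$ and $\ell^-$ with $\tilde\ell^-$. The map $T^+$ exchanges $(Y_u,G_u)$ with $(Y_v,G_v)$ and $\ell^+$ with $\tilde\ell^+$. Each fixes the quantities exchanged by the other. So the density of the population has the form
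$$\mathcal L\cdot(1+\tau^-)(1+\tau^+),$$
where $\mathcal L$ is invariant, and $\tau^\pm$ is odd under $T^\pm$ and even under $T^\mp$.

Let $\Phi$ be odd under both maps. Expanding the density shows that $\mathbb E\sum\Phi$ and $\mathbb E\sum\Phi\tau^-\tau^+$ both equal $\int\Phi\tau^-\tau^+\mathcal L$. Hence
$$\mathbb E\sum\Phi=\mathbb E\sum\Phi\,\tau^-\tau^+. \tag{4}$$

Taking $\Phi=a_{uv}$ gives the formula for the bias. Taking $\Phi=a_{uv}(F-\bar F)$ gives
$$\mathbb E[(F_0-F)(F-\bar F)]=\mathbb E[\mathcal B(F-\bar F)].$$
The marked rollouts contribute $I_uG_u+I_vG_v=e_{uv}+\frac12(I_u+I_v)(G_u+G_v)$ to $F_0$. Therefore $F_0-e_{uv}$ is invariant, and (4) applies to $\Phi=a_{uv}(F_0-e_{uv}-\bar F)$. It yields
$$\mathbb E[(F_0-F)(F_0-\bar F)]=\mathbb E\Gamma+\mathbb E[\mathcal B(F_0-\bar F)].$$
The sum of the last two displays is (2). ∎

### 3.4 The Local Structure of a Large Population

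Throughout this subsection $nr^d\to\lambda\in(0,\infty)$. Fix $\bar q$ bounding every $\rho_\beta$ and also the density of the expected number of later visits from any state. It exists because $q$ is bounded and $\delta>0$.

Mark one state of a rollout. Weighting action $\beta$ by $p_\beta$ and counting every possible mark once gives the measure $\rho(x)\,dx\,\mathbb P_x$, where $x$ is the marked position. Under $\mathbb P_x$, the past and the future are independent chains with kernels $q^*$ and $q$. This law is continuous in $x$ in total variation.

**Definition 3.1.** The tree $\mathcal T_x$ starts from a root state at position $x$, lying on a rollout of law $\mathbb P_x$. To *open* a state at position $y$, place it at the origin of a new copy of $\mathbb R^d$ and add a Poisson process of intensity $\lambda\rho(y)$. Each Poisson point $z$ is a new state, with position $y$ and *offset* $z$, lying on an independent rollout of law $\mathbb P_y$.

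In the first round we open all states of the root's rollout. In each later round we open the remaining states of the rollouts found in the previous round. Classes are formed within each copy of $\mathbb R^d$ by joining points at distance less than $1$. The *$(k,L)$-neighbourhood* of the root is what $k$ rounds reveal if only offsets $|z|<L$ are kept.

We explore the population in the same way. Opening $u$ reveals all states in the *window* of radius $Lr$ about $x_u$, together with their rollouts. A state at $x_u+rz$ is recorded with position $x_u$ and offset $z$. The exploration is *clean* if the windows are disjoint and no rollout is found twice. A uniformly bounded function $\Psi(u)$ is *local* if, on clean explorations, it is a fixed measurable function of the $(k,L)$-neighbourhood of $u$, for some $k$ and $L$.

**Lemma 3.7.** *If $\Psi$ is local, then $\frac1n\sum_u\Psi(u)\to\int\rho(x)\,\mathbb E\Psi(\mathcal T_x)\,dx$ in $L^2$.*

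*Proof.* Explore from two given rollouts, one window at a time. Suppose boundedly many windows and rollouts have been revealed. The unrevealed rollouts are independent, each conditioned to avoid the old windows, an event of probability $1-O(r^d)$.

Let $B$ be the next window, centred at $y$ and disjoint from the old ones. A rollout visits $B$ and makes another visit to $B$ or an old window with probability $O(r^{2d})$. Since $nr^{2d}\to0$, we may discard this event for all rollouts. The rollouts meeting $B$, marked at their visit, then form a union of independent sets with at most one element, each nonempty with probability $O(r^d)$. Their total intensity tends in total variation to $\lambda\rho(y)\,dz\,\mathbb P_y$ on $|z|<L$. By Le Cam's Poisson approximation, their law is within $o(1)$ of the Poisson process with this intensity.

The other states of the new rollouts, like those of the two initial rollouts, have bounded one-point and two-point densities. With probability $1-o(1)$ they are therefore more than $2Lr$ from one another and from all states already found. Only finitely many windows are opened in a neighbourhood of the tree. So the exploration is clean with probability $1-o(1)$, and it converges in total variation to two independent tree explorations.

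Let $\xi_i$ be the sum of $\Psi$ along rollout $i$. It is bounded by a multiple of the height, which has a geometric tail. Thus $\frac1n\sum_i\mathbb E\xi_i$ has the stated limit, and $\operatorname{Cov}(\xi_i,\xi_j)\to0$ uniformly over $i\ne j$. ∎

Large classes require a comparison on the macroscopic scale.

**Lemma 3.8.** *Given $0<\varepsilon<\min\rho$, the following couplings exist for every sufficiently small fixed cube $B$, with centre $y$.*

*(a) Except with probability $O(e^{-cn})$, the states in $B$ are contained in a Poisson process of intensity $n(\rho(y)+\varepsilon)$.*

*(b) With probability tending to one, they contain a Poisson process on $B$ of intensity $n(\rho(y)-\varepsilon)$.*

*Proof.* Put $\eta=\bar q|B|$. Consider a random set with at most one point, whose density is at most $h$, where $\int_Bh\le\eta$. It can be realized inside a Poisson process of intensity $h/(1-\eta)$, by choosing one Poisson point and thinning. This works because $1-e^{-m/(1-\eta)}\ge m$ for $0\le m\le\eta$.

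Generate the visits to $B$ one at a time. For the first visit of a rollout of $\beta$, use a process with $h=\rho_\beta$. After each visit, generate the next one, if any, from a fresh process with $h=\bar q$. The strong Markov property justifies this. The total number of visits is a sum of $n$ independent variables with geometric tails and means at most $\eta$. It exceeds $2\eta n$ with probability $O(e^{-cn})$. Otherwise all visits lie in a Poisson process of intensity
$$\Big(\sum_\beta n_\beta\rho_\beta+\lceil2\eta n\rceil\bar q\Big)\Big/(1-\eta).$$
This proves (a).

The first visit of a rollout of $\beta$ has density at least $m_\beta=\min_B\rho_\beta-\eta\bar q$ on $B$. So each such rollout independently supplies a uniform point of $B$ with probability $m_\beta|B|$. For small $B$, the number of these points exceeds an independent Poisson variable of mean $n|B|(\rho(y)-\varepsilon)$ with probability tending to one. This proves (b). ∎

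Call a state *$K$-large* if $|O_u|>K$. Call a random quantity $Z_{n,K}$ *negligible* if $\lim_{K\to\infty}\limsup_n\mathbb E|Z_{n,K}|/n=0$.

**Lemma 3.9.** *(a) If $M$ is compact and $\lambda\rho<\mu_c$ on $M$, then $\mathbb E\sum_{u:\,x_u\in M}|O_u|^m=O(n)$ for every $m$.*

*(b) If $\lambda$ is regular, the number of $K$-large states outside $\bigcup_jD_j$ is negligible. For each $j$, there is a class $O^j$ that differs from the set of $K$-large states in $D_j$ by a negligible number of states.*

*Proof.* (a) Cover $M$ by the middle halves of finitely many cubes $B$ as in Lemma 3.8(a), with $\lambda(\rho(y)+\varepsilon)<\mu_c$. Consider a state in the middle half of $B$. Either its class is contained in its component in the dominating Poisson process, or that component has at least $c/r$ points.

By (P1) and the Mecke formula, a component that large exists with probability $O(ne^{-c'/r})$. The same two facts show that the sum over Poisson points of the $m$th powers of their component sizes has mean $O(n)$. On the exceptional events use $|O_u|\le|S|$ and Cauchy–Schwarz, since all moments of $|S|/n$ are bounded.

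(b) Let $\theta_{\lambda,K}(x)$ be the probability that $|\mathcal K|>K$ at intensity $\lambda\rho(x)$. It decreases to $\theta_\lambda(x)$. By Lemma 3.7, the number of $K$-large states in a Borel set $B$ is
$$n\int_B\rho\,\theta_{\lambda,K}+o(n). \tag{5}$$
This proves the first assertion.

Fix a compact connected set $D\subset D_j$ and $0<\varepsilon<2^{-d-3}$. For a cube $B$, put $N_B=n\int_B\rho\theta_\lambda$, and let $O^B$ be the class with the most states in $B$. The following statements hold with probability tending to one, for each sufficiently small cube near $D$.

By Lemma 3.8(b), (P2) and (P3), the class $O^B$ has at least $(1-\varepsilon)N_B$ states in $B$. By (5), for large $K$, fewer than $2\varepsilon N_B$ other states in $B$ are $K$-large. If $B'\subset B$ has half the side length, then
$$(1-\varepsilon)N_{B'}\ge(1-\varepsilon)2^{-d-1}N_B>2\varepsilon N_B,$$
so $O^{B'}=O^B$.

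Two touching cubes of a fine grid lie in a common cube of twice the side length. Hence all grid cubes meeting $D$ have the same class $O^B$. Let $\varepsilon\to0$ and let $D$ exhaust $D_j$. It follows that the class $O^j$ with the most states in $D_j$ contains $n\int_{D_j}\rho\theta_\lambda-o(n)$ of them. By (5), the other $K$-large states in $D_j$ are negligible.

Finally, a class meeting both $D_j$ and another $D_i$ has at least $c/r$ states. It also meets a fixed compact shell around $D_j$ on which $\lambda\rho<\mu_c$. By (a) with $m>d$, such a class exists with probability $O(nr^m)=o(1)$. So the states of $O^j$ outside $D_j$ are negligible by the first assertion. ∎

Although $\hat V$ solves a global system, it can be approximated by local functions. Let $V_0=0$ and $V_{k+1}=\mathcal M(\bar\phi+QV_k)$, so that $V_k\to V^\lambda$ uniformly. Define $\Lambda_k=\Lambda_k^K$ on both the population and the tree. It equals $\phi$ on outcomes. On states, $\Lambda_0=0$ and
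$$\Lambda_{k+1}(u)=\begin{cases}|O_u|^{-1}\sum_{v\in O_u}\Lambda_k(v^+)&\text{if }|O_u|\le K,\\ \pi_j(\bar\phi+QV_k)&\text{if }|O_u|>K\text{ and }x_u\in D_j,\\ 0&\text{otherwise.}\end{cases}$$
These functions are local, with $L=K+1$. Write $\|\Psi\|=\frac1n\mathbb E\sum_{u\in S}|\Psi(u)|$.

**Lemma 3.10.** *Let $\lambda$ be regular. Then $m_k(x):=\mathbb E\Lambda_k^K(\mathcal T_x)$ tends to $V_k(x)$ almost everywhere as $K\to\infty$, and*
$$\lim_{k\to\infty}\limsup_{K\to\infty}\limsup_{n\to\infty}\|\hat V-\Lambda_k^K\|=0 .$$

*Proof.* In $\mathcal T_x$, given the root's class, the successors of its members are independent with law $q(x,\cdot)$. At a successor with position $y$, the function $\Lambda_k$ has the same law as at the root of $\mathcal T_y$. Therefore
$$m_{k+1}=(1-\theta_{\lambda,K})(\bar\phi+Qm_k)+\theta_{\lambda,K}\sum_j1_{D_j}\,\pi_j(\bar\phi+QV_k).$$
The first claim follows by induction.

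Let $\hat V_k$ be the expected payoff collected in the first $k$ steps of the class walk. We show by induction that $\sum_u|\hat V_k(u)-\Lambda_k(u)|$ is negligible. Let $\tilde\Lambda(u)$ be the average of $\Lambda_k(v^+)$ over $v\in O_u$. The successor map is injective, and class averaging contracts $\ell^1$, so
$$\|\hat V_{k+1}-\tilde\Lambda\|\le\|\hat V_k-\Lambda_k\|.$$
At states that are not $K$-large, $\tilde\Lambda=\Lambda_{k+1}$. By Lemma 3.9(b), it remains only to compare these functions on each $O^j$. There we may replace the class average by the average over the $K$-large states in $D_j$. By Lemma 3.7, that average tends to
$$\int_{D_j}\rho\,\theta_{\lambda,K}(\bar\phi+Qm_k)\Big/\int_{D_j}\rho\,\theta_{\lambda,K}.$$
As $K\to\infty$ this tends to $\pi_j(\bar\phi+QV_k)$, which completes the induction.

Lastly, $0\le\hat V-\hat V_k\le1-\hat V_k^{\mathbf 1}$, where the superscript refers to the payoff $\phi\equiv1$. Apply what we have proved to this payoff. It gives
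$$\|1-\hat V_k^{\mathbf 1}\|\to\int\rho\,(1-V_k^{\mathbf 1})\le(1-\delta)^k\int\rho. \qquad ∎$$

### 3.5 Deriving Theorems 3.1 and 3.2

*Proof of Theorem 3.2.* In the sum $F=\sum_u1\{u^-=\alpha\}\hat V(u)$, replace $\hat V$ by $\Lambda_k^K$. In the tree, the predecessor of the root is independent of the root's value of $\Lambda_k^K$. By Lemma 3.7, the modified sum divided by $n$ tends to
$$\int\rho(x)q^*(x,\alpha)m_k(x)\,dx=p\int q(\alpha,x)m_k(x)\,dx .$$
Lemma 3.10 now gives $F/n\to pR^\lambda$.

Suppose $nr^d\to\infty$. Classes only merge as the radius grows. Apply Lemma 3.9(b) with an arbitrarily large fixed $\lambda$, and use (P2). It follows that one class contains all but $o(n)$ states, so the estimates of all actions differ by $o(1)$ in probability. Identity (3), with $I\equiv1$, shows that their average with weights $n_\beta/n$ is the mean payoff of the population. This tends to $\bar R$. ∎

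*Proof of Theorem 3.1.* We write $\kappa$ for $\kappa_\lambda$ and compute the limits of $\Gamma/n$ and $\mathcal B/(nr^2)$.

**Reduction to the tree.** The terms with a given $u$ contribute at most $1/2$ to $|\Gamma|$ and at most $C|O_u|^2$ to $|\mathcal B|/r^2$. Apply Lemma 3.9(a) with $M=\mathbb T$, together with Hölder's inequality. The contribution of classes larger than $K'$ to either normalized sum tends to zero in $L^2$ as $K'\to\infty$, uniformly in $n$.

In the remaining classes, replace each $Y_v$ by $\Lambda_k^K(v^+)$. The normalized error is at most
$$CK'^2\,\frac1n\sum_v|Y_v-\Lambda_k^K(v^+)|.$$
This is small in $L^1$ by Lemma 3.10. It is bounded by $CK'^2|S|/n$, so it is also small in $L^2$.

If $x_v=x_u+rz$ with $|z|\le K'$, then, uniformly,
$$\tau^\pm/r=\tfrac12\,z\cdot(s_v^\pm-s_u^\pm)+o(1).$$
Here $s_v^-=\nabla_x\log q(v^-,x)$ and $s_v^+=\nabla_x\log q(x,v^+)$, evaluated at $x=x_u$. After this substitution the summands are local, and Lemma 3.7 applies.

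In the tree all classes are finite. So $\Lambda_k^K$ increases with $K$ and $k$ to a solution $U$ of (1), and $\mathbb EU(\mathcal T_x)=V(x)$. Let $K$, $k$ and $K'$ tend to infinity, in this order. We obtain convergence in $L^2$ to the corresponding expectations in the tree, with $Y_v=U(v^+)$.

Given the root's class and its offsets, the pasts and futures of its members are all independent. Moreover,
$$\mathbb E[I_v\mid v^-]=w(v^-),\qquad \mathbb E[Y_v\mid v^+]=\mathbb E[G_v\mid v^+]=V(v^+).$$

**The bias.** Differentiate the identities
$$\rho(x)w(x)=\int\rho(y)w(y)q(y,x)\,dy,\qquad \rho(x)=\int\rho(y)q(y,x)\,dy,$$
where $y$ ranges over $\mathbb T\sqcup\mathcal A$. This gives $\operatorname{Cov}(I_v,s_v^-)=\nabla w(x)$. Differentiating $V=\bar\phi+QV$ and $\int q(x,\cdot)=1$ gives $\operatorname{Cov}(Y_v,s_v^+)=\nabla V(x)$.

A member of the root's class with offset $z$ therefore contributes $(z\cdot\nabla w)(z\cdot\nabla V)/(2|\mathcal K|)$ in expectation. By rotation invariance of $\mathcal K$,
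$$\frac{\mathcal B}{nr^2}\to\int\rho\,g_\lambda\,\nabla w\cdot\nabla V=p\,b_\lambda\quad\text{in }L^2. \tag{6}$$
With Lemma 3.6, this proves the expansion of the bias.

**The gain in variance.** Let $\gamma(x)=\operatorname{Cov}(Y_u,G_u)$ at the root $u$ of $\mathcal T_x$, and condition on $u^+$. The two conditional means equal $V(u^+)$, and they contribute $\sigma_+^2(x)$ to the covariance.

If $u^+$ is an outcome, the conditional covariance is zero. If it is a state at position $y$, then $Y_u$ is an average over the class of $u^+$. Only the term belonging to $u^+$ itself is correlated with $G_u$, so the conditional covariance is $\kappa(y)\gamma(y)$. Hence
$$\gamma=\sigma_+^2+Q(\kappa\gamma),\qquad\text{that is,}\qquad\gamma=\sum_{k\ge0}(Q\kappa)^k\sigma_+^2. \tag{7}$$
For another member $v$ of the root's class, we have $\mathbb E(I_u-I_v)^2=2w(1-w)$ and $\mathbb E(Y_u-Y_v)(G_u-G_v)=2\gamma$. There are $|\mathcal K|-1$ such members, each with weight $1/(4|\mathcal K|)$. Thus
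$$\frac{\mathbb E\Gamma}n\to\int\rho\,(1-\kappa)\,w(1-w)\,\gamma. \tag{8}$$

**Conclusion.** The martingale decomposition of the payoff gives
$$\frac{\operatorname{Var}F_0}n\to p\operatorname{Var}(V(x_1)\mid\alpha)+\int\rho\,w\,\sigma_+^2. \tag{9}$$
The mean of $w(1-w)$ under $q^*(x,\cdot)$ is $w(x)(1-w(x))-\sigma_-^2(x)$, and $w(1-w)$ vanishes on actions. Consequently,
$$\int\rho\,\sigma_-^2\,h=\int\rho\,w(1-w)\big(h-Q(h)\big)$$
for every bounded $h$. Taking $h=\kappa\gamma$ and using (7), we find
$$\int\rho\,\sigma_-^2\,\kappa\gamma=\int\rho\,w(1-w)\big(\sigma_+^2-(1-\kappa)\gamma\big).$$
So the limit in (9) minus the limit in (8) is $p^2\mathcal V(\kappa)$. The same algebra with $\kappa\equiv1$ identifies $\mathcal V(1)$ as the Monte Carlo variance.

Put $\mathcal E=\mathbb E(F-\bar F)^2$. By (6), the standard deviation of $\mathcal B$ is $o(nr^2)$. Lemma 3.6 and Cauchy–Schwarz therefore give
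$$-\mathbb E[\mathcal B(F_0+F-2\bar F)]=(\mathbb E\mathcal B)^2+o\big(nr^2(\sqrt n+\sqrt{\mathcal E})\big).$$
Substituting into (2),
$$\mathcal E=np^2\mathcal V(\kappa)+n^2r^4p^2b_\lambda^2+o(n+n^2r^4+\mathcal E).$$
Dividing by $n_\alpha^2$ finishes the proof. ∎

### 3.6 Deriving the Corollaries and Theorem 3.5

*Proof of Corollary 3.3.* Below the threshold $\mathcal M$ is the identity, so $R^\lambda=R$. In general, $R=\int\rho_\alpha\bar\phi$ and $R^\lambda=\int\rho^\lambda_\alpha\bar\phi$, where, with operators acting on measures from the right,
$$\rho_\alpha=q(\alpha,\cdot)+\rho_\alpha Q,\qquad \rho_\alpha^\lambda=\big(q(\alpha,\cdot)+\rho_\alpha^\lambda Q\big)\mathcal M .$$
If these two linear functionals of $\bar\phi$ coincide, then $\rho_\alpha=\rho_\alpha\mathcal M$. This makes $\theta_\lambda\rho_\alpha$ proportional to $\theta_\lambda\rho$ on each $D_j$, so $w$ is constant there.

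The bias coefficient $b_\lambda$ is also linear in $\bar\phi$. Its value in the direction $w-Qw$ is $p^{-1}\int\rho g_\lambda|\nabla w|^2$, which is positive if $w$ is nonconstant. ∎

*Proof of Corollary 3.4.* Apply Theorem 3.1 with $nr^4\sim\lambda^{4/d}n^{1-4/d}$. The comparisons follow from the positivity of $\sigma_\pm^2$ and the strict monotonicity of $\kappa$. For $d=1$, $\kappa(\mu)\to0$ as $\mu\to\infty$. For $d\ge2$, $\kappa_\lambda\ge\kappa(\mu_c)>0$ everywhere. ∎

*Proof of Theorem 3.5.* (a) By passing to subsequences, we may assume that $nr^d$ tends to infinity or is bounded by some $\lambda$. In the first case $\hat R\to\bar R$ and $R^\circ\to R\neq\bar R$, which proves the claim.

In the second case, consider the rollouts of $\alpha$ that have height one and whose state has no other state within distance $(\lambda/n)^{1/d}$. By Lemma 3.7 their expected number is at least $cn$.

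Condition on all heights and positions. The payoffs are then independent, with variances bounded below. The quantity $n_\alpha(\hat R-R^\circ)$ is an affine function of them. The coefficient of each rollout just described is $1-w(x_1)$, which is also bounded below. The expected conditional variance is therefore at least $c'n$.

(b) Use cubes of side $r$ as the classes, where $1/r$ is an integer and $nr^d\to\lambda$. Lemma 3.6 applies. Moreover $|\mathcal B|\le Cr^2|S|$, so $\mathbb E\mathcal B^2=o(n)$ for $d\le3$.

In Lemma 3.7, take the window of a state to be its cube. The proof is unchanged, and a class of the limiting tree has $1+\operatorname{Poisson}(\lambda\rho(x))$ members. In particular, the $K$-large states are negligible. The proofs of Lemma 3.10 with $J=0$, and of (7) and (8), now apply with
$$\kappa=\frac{1-e^{-\lambda\rho}}{\lambda\rho}.$$
By (2), $n\,\mathbb E(\hat R-R)^2\to\mathcal V(\kappa)$. This tends to $\mathcal V(0)$ as $\lambda\to\infty$, and a diagonal argument gives the required partitions. ∎

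## 4 Conclusions

Because the Geiringer limit is governed by the transitive closure of the cover, enlarging the balls helps only until they percolate. In dimensions two and three, the variance falls throughout the subcritical range but stops short of the efficient value. Beyond the threshold, the estimates converge to the values of a different environment. A partition into cubes has no such obstruction.

We have not determined the size of the error at $\lambda=\lambda_*$. Theorem 3.2 gives consistency there whenever $\rho$ attains its maximum only on a null set or $\theta(\mu_c)=0$, and Theorem 3.5 excludes efficiency. We also leave open the limit at non-regular $\lambda$, and whether stopping recombination early makes ball covers efficient.
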